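# A SHORT CONVERGENCE PROOF FOR THREE SELF-ADAPTIVE SPLIT COMMON FIXED POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the two weak convergence theorems and the strong convergence theorem of Sun, Jin and Yin for the split common fixed point problem with multiple output sets in real Hilbert spaces. The hypotheses are theirs: the problem is solvable, the finitely many operators are $\varrho$-demicontractive with residuals demiclosed at zero, the relaxation parameters stay in a compact subinterval of $(0,1-\varrho)$ and, for strong convergence, the anchoring weights tend to zero and have infinite sum. One descent estimate serves all three algorithms. Strong convergence follows from it and from the minimality of the nearest solution, without a preliminary bound on the iterates, an asymptotic regularity step or a lemma on real sequences.

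**Keywords:** split common fixed point, multiple output sets, demicontractive operator, Halpern iteration.

**MSC2020:** 47H09, 47H10, 47J25.

## 1. Introduction

Let $H,H_1,\dots,H_M$ be real Hilbert spaces, linked by bounded linear operators $A_k:H\to H_k$. Consider operators $T_i:H\to H$ $(1\le i\le N)$ and $S_j^k:H_k\to H_k$ $(1\le k\le M,\ 1\le j\le L_k)$. The split common fixed point problem with multiple output sets asks for a point of

$$\Omega=\{x\in H:\ T_ix=x\ \text{ and }\ S_j^kA_kx=A_kx\ \text{ for all } i,k,j\}. \tag{1}$$

It contains the split feasibility problem of Censor and Elfving [6] and the split common fixed point problem of Censor and Segal [7]. Reich et al. [16] studied it in 2022, and Sun et al. [18] treated quasinonexpansive operators in 2023.

Sun, Jin and Yin [19] then proposed three algorithms for demicontractive operators with residuals demiclosed at zero. When $\Omega\ne\emptyset$ and the parameters are suitably restricted, the first two converge weakly, and the third, of Halpern type [10], converges strongly. Their proof of strong convergence first bounds the iterates and estimates three kinds of step separately. It then extracts a subsequence realizing an upper limit and shows that successive iterates approach each other along it. It also needs two lemmas on real sequences.

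Other routes are available through the general theorem of Aoyama, Kimura and Kohsaka [1], or the lemmas of Saejung and Yotkaew [17] and He and Yang [11]. These shorten the application, but their own proofs rest on Maingé's device [14] of following the indices at which the error increases. The closest recent work that we know is that of Barros et al. [2, Theorem 3.3], who derive Halpern convergence in $\mathbb R^n$ from a descent inequality like (6) below. They use a scalar lemma, proved by a lower-limit argument followed by a level-crossing argument.

The purpose of this note is to prove all three theorems of [19], under unchanged hypotheses, without these devices. For strong convergence, we measure the error just before each anchoring step and keep a negative term in the expansion of the square. The required recursion can then fail only at an approximate solution that is closer to the anchor, by a fixed margin, than every solution. Weak compactness shows that this happens only finitely often.

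The ingredients have known origins. The step size comes from López et al. [13] and, for demicontractive operators, Cui and Wang [8]. Lemma 2.1 adapts known properties of extrapolated Landweber operators [4, 5], and Remark 3.2 uses a product space in the manner of Pierra [15]. The weak convergence argument is the classical Fejér argument [3, Chapter 5], written out in full. Passing between the two interlaced sequences of a Halpern scheme is familiar [12]. Our compactness step is the usual one for penalty methods [9], and our final product estimate is the elementary core of Xu's lemma [20]. Our contribution is the way these are combined, above all in the proof of Theorem 3.3.

## 2. Preliminaries

We use only basic Hilbert space facts. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, closed balls are weakly closed, and bounded linear operators preserve weak convergence. The projection $p=\mathrm{Proj}_Cx$ onto a nonempty closed convex set $C$ satisfies

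$$\langle x-p,z-p\rangle\le0,\quad\text{and hence}\quad \|z-p\|^2\le\|x-z\|^2-\|x-p\|^2,\qquad z\in C. \tag{2}$$

**Definition 2.1.** *Let $R$ map a real Hilbert space into itself, and let $\varrho\in[0,1)$.*

(i) *$R$ is $\varrho$-demicontractive if $\|Ry-p\|^2\le\|y-p\|^2+\varrho\|y-Ry\|^2$ for every $y$ and every $p\in\mathrm{Fix}(R)$. Expanding the left side turns this into*
$$\langle y-Ry,y-p\rangle\ge\tfrac{1-\varrho}{2}\|y-Ry\|^2. \tag{3}$$

(ii) *$I-R$ is demiclosed at zero if $y_n\rightharpoonup y$ and $y_n-Ry_n\to0$ together imply $Ry=y$.*

To treat the algorithms together, consider a finite family of pairs $(B_\ell,R_\ell)$. Here $B_\ell$ is a bounded linear operator from $H$ to a real Hilbert space, $R_\ell$ is $\varrho$-demicontractive on that space, and $I-R_\ell$ is demiclosed at zero. Put

$$w_\ell(x)=(I-R_\ell)B_\ell x,\qquad g_\ell(x)=B_\ell^*w_\ell(x),\qquad r(x)=\max_\ell\|g_\ell(x)\|.$$

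In this section $\Omega$ denotes the set of common zeros of the $w_\ell$. For both families used in Section 3, it is the set (1). Fix $0<c\le d<1-\varrho$.

**Definition 2.2.** *A greedy step from $x\in H$ chooses $\theta\in[c,d]$ and an index $\ell$ that maximizes either $\|w_\ell(x)\|$ or $\|g_\ell(x)\|$, and moves to*
$$v=x-\theta\,\frac{\|w_\ell(x)\|^2}{\|g_\ell(x)\|^2}\,g_\ell(x), \tag{4}$$
*with $v=x$ if $g_\ell(x)=0$.*

**Lemma 2.1.** *For such a family, suppose that $\Omega\neq\emptyset$. Then*
$$\langle g_\ell(x),x-z\rangle\ge\tfrac{1-\varrho}{2}\|w_\ell(x)\|^2\qquad\text{for all }\ell,\ x\in H,\ z\in\Omega. \tag{5}$$
*In particular, $g_\ell(x)=0$ if and only if $w_\ell(x)=0$. Moreover:*

(i) *$\Omega$ is closed and convex;*

(ii) *if $x_n\rightharpoonup x$ and $r(x_n)\to0$, then $x\in\Omega$;*

(iii) *there is $\kappa>0$ such that every greedy step, from any $x$ to $v$, satisfies*
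$$\|v-z\|^2\le\|x-z\|^2-\kappa\,r(x)^2,\qquad z\in\Omega. \tag{6}$$

*Proof.* Inequality (5) is (3) with $y=B_\ell x$ and $p=B_\ell z$.

(i) If a point $z\in H$ satisfies the inequality in (5) for all $x$ and $\ell$, then taking $x=z$ gives $z\in\Omega$. Thus $\Omega$ is the solution set of a system of continuous affine inequalities in $z$.

(ii) Fix $z\in\Omega$. By (5), $\frac{1-\varrho}{2}\|w_\ell(x_n)\|^2\le r(x_n)\|x_n-z\|\to0$. Since $B_\ell x_n\rightharpoonup B_\ell x$, demiclosedness gives $w_\ell(x)=0$ for every $\ell$.

(iii) Let $\beta>0$ bound all the norms $\|B_\ell\|$, and write $w,g$ for the selected $w_\ell(x),g_\ell(x)$. Under either selection rule,
$$\|g\|\le r(x)\le\beta\|w\|.$$
If $g=0$, then $w=0$ and $r(x)=0$, so (6) is trivial. Otherwise, expanding the square and using (5) gives
$$\|v-z\|^2\le\|x-z\|^2-\theta(1-\varrho-\theta)\frac{\|w\|^4}{\|g\|^2}\le\|x-z\|^2-\frac{c(1-\varrho-d)}{\beta^4}\,r(x)^2.\qquad\square$$

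## 3. Main results

Throughout this section we make the assumptions of [19]:

**(A)** All $T_i$ and $S_j^k$ are $\varrho$-demicontractive, all $I-T_i$ and $I-S_j^k$ are demiclosed at zero, the set $\Omega$ in (1) is nonempty, and $\theta_n\in[c,d]\subset(0,1-\varrho)$.

Nonemptiness is implicit in [19, Theorem 3.3], whose conclusion involves $\mathrm{Proj}_\Omega u$. The algorithms and theorems below carry the same numbers as in [19]. We correct evident misprints in the notation and allow ties to be broken arbitrarily.

**Algorithm 3.1.** *Start from any $u_1\in H$. At stage $n$:*

1. *Find a largest number among all $\|u_n-T_iu_n\|$ and $\|(I-S_j^k)A_ku_n\|$. Stop if it is zero.*
2. *If the selected number is $\|u_n-T_iu_n\|$, put $u_{n+1}=u_n-\theta_n(u_n-T_iu_n)$.*
3. *If it is $\|y\|$, where $y=(I-S_j^k)A_ku_n$, put*
$$u_{n+1}=u_n-\theta_n\frac{\|y\|^2}{\|A_k^*y\|^2}A_k^*y.$$

**Remark 3.1.** Take the family consisting of all pairs $(I,T_i)$ and $(A_k,S_j^k)$. Each update is then a greedy step that maximizes $\|w_\ell(u_n)\|$. By Lemma 2.1 the denominator is nonzero. The algorithm stops exactly when $u_n\in\Omega$.

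**Theorem 3.1.** *Under (A), every infinite sequence $\{u_n\}$ produced by Algorithm 3.1 converges weakly to a point of $\Omega$, and this point is the strong limit of $\{\mathrm{Proj}_\Omega u_n\}$.*

*Proof.* By (6), $\|u_n-z\|$ is nonincreasing for each $z\in\Omega$, and $\sum_n r(u_n)^2<\infty$. So $\{u_n\}$ is bounded, and its weak cluster points lie in $\Omega$ by Lemma 2.1(ii).

Put $p_n=\mathrm{Proj}_\Omega u_n$ and $\delta_n=\|u_n-p_n\|^2$. For $m\ge n$, (2) gives
$$\|p_n-p_m\|^2\le\|u_m-p_n\|^2-\delta_m\le\delta_n-\delta_m.$$
Hence $\{\delta_n\}$ is nonincreasing and $\{p_n\}$ is a Cauchy sequence, with limit $p\in\Omega$. For a weak cluster point $q$ of $\{u_n\}$, (2) gives $\langle u_n-p_n,q-p_n\rangle\le0$. Passing to the limit along a subsequence converging weakly to $q$ yields $\|q-p\|^2\le0$. Therefore $u_n\rightharpoonup p$. $\square$

**Algorithm 3.2.** *Start from any $u_1\in H$. At stage $n$:*

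1. *Choose $(i,k,j)$ to maximize the norm of $g=u_n-T_iu_n+A_k^*(I-S_j^k)A_ku_n$. Stop if $g=0$.*
2. *Put*
$$u_{n+1}=u_n-\theta_n\frac{\|u_n-T_iu_n\|^2+\|(I-S_j^k)A_ku_n\|^2}{\|g\|^2}\,g.$$

**Remark 3.2.** For $\ell=(i,k,j)$, work in $H\times H_k$ with
$$B_\ell x=(x,A_kx),\qquad R_\ell(x,y)=(T_ix,S_j^ky).$$
The operator $R_\ell$ is $\varrho$-demicontractive, as adding the inequalities (3) for its two components shows. Demiclosedness of $I-R_\ell$ at zero holds componentwise. The common zeros of the $w_\ell$ again form the set (1). Since $B_\ell^*(x,y)=x+A_k^*y$, each update is a greedy step that maximizes $\|g_\ell(u_n)\|$. By Lemma 2.1, the algorithm stops exactly when $u_n\in\Omega$.

**Theorem 3.2.** *Under (A), every infinite sequence $\{u_n\}$ produced by Algorithm 3.2 converges weakly to a point of $\Omega$, and this point is the strong limit of $\{\mathrm{Proj}_\Omega u_n\}$.*

*Proof.* The proof of Theorem 3.1 applies to any sequence of greedy steps, so Remark 3.2 suffices. $\square$

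**Algorithm 3.3.** *Fix an anchor $u\in H$, a starting point $u_1\in H$ and weights $\alpha_n\in(0,1)$. At stage $n$:*

1. *Let $v_n$ be the update of $u_n$ given by Algorithm 3.1, with $v_n=u_n$ if that algorithm would stop.*
2. *Put $u_{n+1}=\alpha_nu+(1-\alpha_n)v_n$.*

**Theorem 3.3.** *Assume (A), $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then every sequence $\{u_n\}$ produced by Algorithm 3.3 converges strongly to $\mathrm{Proj}_\Omega u$.*

*Proof.* Put $z=\mathrm{Proj}_\Omega u$ and $b_n=\|v_n-z\|^2$. Since $u_{n+1}$ is the weighted mean of $u$ and $v_n$, expanding about $u_{n+1}$ gives
$$\alpha_n\|u-z\|^2+(1-\alpha_n)b_n=\|u_{n+1}-z\|^2+\alpha_n\|u-u_{n+1}\|^2+(1-\alpha_n)\|v_n-u_{n+1}\|^2.$$
Drop the last term and apply (6) to the greedy step from $u_{n+1}$ to $v_{n+1}$:
$$b_{n+1}\le(1-\alpha_n)b_n+\alpha_n\big(\|u-z\|^2-\|u-u_{n+1}\|^2\big)-\kappa\,r(u_{n+1})^2. \tag{7}$$

Fix $\varepsilon>0$. We claim that, for all $n$ from some index $m$ onward,
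$$b_{n+1}-\varepsilon\le(1-\alpha_n)(b_n-\varepsilon). \tag{8}$$
At an index where (8) fails, (7) gives
$$\|u-u_{n+1}\|^2+\frac{\kappa}{\alpha_n}\,r(u_{n+1})^2<\|u-z\|^2-\varepsilon. \tag{9}$$
Suppose there were infinitely many such indices. Along them, $u_{n+1}$ would stay in the closed ball $\{x:\|u-x\|^2\le\|u-z\|^2-\varepsilon\}$, and $r(u_{n+1})\to0$ because $\alpha_n\to0$. A weak cluster point of this subsequence would lie in the ball and, by Lemma 2.1(ii), in $\Omega$. This is impossible, since no point of $\Omega$ is closer to $u$ than $z$. The claim follows.

Iterating (8) and using $\sum_n\alpha_n=\infty$, we get
$$b_{n+1}-\varepsilon\le(b_m-\varepsilon)\prod_{s=m}^{n}(1-\alpha_s)\longrightarrow0.$$
As $\varepsilon$ was arbitrary, $v_n\to z$. Hence $u_{n+1}=\alpha_nu+(1-\alpha_n)v_n\to z$. $\square$

**Remark 3.3.** Following $v_n$ instead of $u_n$ makes both negative terms in (7) refer to the same point $u_{n+1}$, so successive iterates never have to be compared. Keeping the term $\|u-u_{n+1}\|^2$ supplies boundedness at exactly the indices where it is needed. The left side of (9) is the quadratic penalty function for the nearest-point problem, with parameter $\kappa/\alpha_n$. The proof uses the step only through Lemma 2.1, so Theorem 3.3 also holds, under the same hypotheses, when $v_n$ is computed by Algorithm 3.2.

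## 4. Conclusion

The three algorithms of [19] are built from the single step (4), which satisfies the descent estimate (6) under (A). Weak convergence of the first two is then the Fejér argument. When $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, strong convergence of the third needs only one identity, one use of weak compactness and a product that tends to zero.
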